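# Which Train-Validation Splits Learn Features? An Acyclicity Criterion for Meta-Learning with Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learning method must decide which examples of a task are used for adaptation and which receive the outer gradient. These choices form a directed graph on the folds of the task. We show that, in a high-dimensional signal-plus-noise model with one shared feature and task-dependent labels, acyclicity of this graph decides whether the feature is learned. We study a two-layer leaky ReLU convolutional network of polylogarithmic width. It is trained with one inner step from a zero head, the logistic loss of each task's average margin, and an unregularized continuous-time outer loop. The number of tasks is at most a small power of the dimension $d$. From a small random initialization, every acyclic scheme attains the minimax few-shot error exponent up to a constant factor. When the noise is large, every scheme containing a cycle fits the training tasks but stays at chance level for quasi-polynomial time. There are instances that acyclic schemes solve with $\mathrm{polylog}(d)$ tasks and on which cyclic schemes fail with $d^{1/4}$ tasks. First-order MAML with a fixed split is acyclic. The train-train method, exact MAML and cross-validation are cyclic.

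## 1 Introduction

Gradient-based meta-learning, such as MAML and its first-order variant FOMAML (Finn et al., 2017), adapts a model on one part of each task and evaluates it on another. The usual justification is statistical: held-out data estimate the loss after adaptation without bias. Bai et al. (2021) and Saunshi et al. (2021) compared the minimizers of the objectives with and without a split in linear models. Zuo et al. (2023) took the question to neural networks. They constructed a problem on which FOMAML with a split teaches a two-layer convolutional network (CNN) a shared feature, whereas FOMAML without one memorizes noise. They asked what happens for other algorithms, starting with MAML with its Hessian term.

There are many ways to use a split. One can exchange the two parts, cross-validate, validate each fold on its predecessors, or differentiate through the adaptation. All of these evaluate on held-out data, so unbiasedness cannot distinguish them. This leads to our question:

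> *Which ways of splitting a task let a neural network learn the shared feature, and is any of them statistically optimal?*

We answer it for a model in which both meta-training and adaptation are indispensable. There are $K$ tasks, a shared feature $\nu\in\mathbb R^d$, and Gaussian noise of variance $\sigma_\xi^2$. The difficulty is measured by $R=\sigma_\xi^2\sqrt d/\|\nu\|_2^2$. The network is a two-layer leaky ReLU CNN, adapted by one step from a zero head and trained in continuous time on a task-level logistic loss. A *splitting scheme* is a nonnegative matrix $Q$, where $Q_{IJ}$ is the weight with which a head fitted on fold $J$ sends gradient through fold $I$. Our contributions, under the conditions of Section 4, are the following.

1. **Every cyclic scheme fails.** If the graph of $Q$ has a cycle and $K\le d^{1/4}$, the training error becomes small. However, every classifier built on the learned filters has error at least $1/2-\widetilde O(1/R)$, at all times up to $\exp(\mathrm{polylog}\,d)$.

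2. **Every acyclic scheme succeeds.** If the graph has no cycle, the initialization is small and $CR^2\le K\le d^c$, then training to a fixed small training error gives test error at most $\exp(-cK/R^2)$.

3. **Acyclic schemes are optimal.** No algorithm improves the threshold $K\asymp R^2$ or the exponent $K/R^2$ by more than a constant factor.

In this model, therefore, a held-out objective is not enough. What matters is that no fold influences its own gradient through a chain of adapted heads.

**Notation.** We write $c,C$ for positive constants that may change from line to line. They may depend on the fixed parameters $\alpha,n,P,F,Q,\delta$ introduced below. We set $L=(\log d)^{a_0}$ for an arbitrary fixed $a_0\ge2$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$. All statements are for sufficiently large $d$. The standard normal distribution function is $\Phi$.

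## 2 Additional Related Work

**Representation learning by MAML.** Saunshi et al. (2020) used tasks that differ by a sign to separate convex from non-convex meta-learning, and we adopt this device. Collins et al. (2022) proved representation learning for linear networks from a weakly aligned initialization. Yüksel et al. (2024) treated overparameterized linear networks with infinitely many tasks. Fallah et al. (2020) analyzed the optimization error caused by dropping the Hessian term. Our networks are nonlinear, start at random, and repeatedly use finitely many tasks of constant size.

**Feature learning and noise memorization.** Writing filters as combinations of training patches follows Cao et al. (2022). In a related supervised model, Kou et al. (2023) found a benign overfitting threshold of order $\sigma_\xi^4d/\|\nu\|_2^4=R^2$ examples. Acyclic schemes reach this order without knowing how the labels of different tasks correspond. Our minimax bound is a standard Gaussian mixture calculation; see Ndaoud (2022) for sharp results of this type.

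**Asymmetry in spectral estimation.** Chen et al. (2021) and Bao et al. (2025) showed that arranging independent samples in a non-symmetric matrix removes noise-induced bias from its eigenvalues. This is the closest precedent for our mechanism. Those works concern linear spectral estimators. We treat nonlinear training dynamics on arbitrary graphs of folds and also prove a converse.

## 3 Problem Setup

**Definition 3.1** (Tasks). Fix $\nu\in\mathbb R^d$. A task is a uniformly random sign $\chi\in\{\pm1\}$.

**Definition 3.2** (Data). An example of task $\chi$ with label $y\in\{\pm1\}$ consists of $P$ patches $x^{(1)},\dots,x^{(P)}$. They are drawn independently from $\mathcal N(0,\sigma_\xi^2I_d)$, and then $\chi y\nu$ is added to one uniformly chosen patch. A *fold* consists of $n$ independent examples, $n/2$ of each label.

We observe $K$ independent tasks, and task $k$ has folds $S_{k,1},\dots,S_{k,F}$. Because $\chi$ is random, a predictor that does not adapt has error $1/2$.

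Let $\sigma(z)=\max(z,\alpha z)$ with $\alpha\in(0,1]$. The CNN has filters $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$ and a head $a\in\mathbb R^m$:
$$f(W,a,x)=\langle a,\phi_W(x)\rangle,\qquad \phi_W(x)_r=\sum_{p=1}^P\sigma(\langle w_r,x^{(p)}\rangle).$$
For a union of folds $S$, put $A(S)=\sum_{(x,y)\in S}y\,\phi_W(x)$. The loss on $S$ is the logistic loss of the average margin,
$$\ell\big(\langle a,A(S)\rangle/|S|\big),\qquad \ell(z)=\log(1+e^{-z}).$$
If $S$ has one example per class, this is the usual cross-entropy after centering the outputs on $S$.

The inner loop resets the head to zero, as in Kao et al. (2022), and takes one gradient step of size $\gamma$. The result is $a=\gamma A(S)/(2|S|)$. The filters have zero gradient at $a=0$, so this step coincides with head-only adaptation.

**Definition 3.3** (Splitting scheme). A scheme is a nonnegative $F\times F$ matrix $Q$ whose entries sum to one. Its graph has an edge $J\to I$ whenever $Q_{IJ}>0$. The scheme is *cyclic* if this graph has a directed cycle, loops included, and *acyclic* otherwise. Its outer loop is
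$$\frac{dw_r}{dt}=\frac1{\sigma_\xi^2d}\sum_{k=1}^K g_k\sum_{I,J}Q_{IJ}\,A_r(S_{k,J})\,\nabla_{w_r}A_r(S_{k,I}),\tag{3.1}$$
where
$$M_k=\frac{\gamma}{2n^2}\sum_{I,J}Q_{IJ}\langle A(S_{k,I}),A(S_{k,J})\rangle,\qquad g_k=-\ell'(M_k)=\frac1{1+e^{M_k}}.$$

The prefactor in (3.1) only fixes the unit of time. At a kink, $\sigma'$ may take any value in $[\alpha,1]$. This differential inclusion is upper semicontinuous with compact convex values and linear growth, so global solutions exist. Our results hold for all of them.

The following methods are instances of (3.1), up to the unit of time. Here $Q^{\rm s}$ is the uniform matrix on $\mathcal I\times\mathcal J$, for disjoint sets $\mathcal I$ of validation folds and $\mathcal J$ of training folds.

| Method | Scheme | Graph |
|---|---|---|
| FOMAML, fixed split | $Q^{\rm s}$ | acyclic |
| Exact MAML, same split | $(Q^{\rm s}+Q^{{\rm s}\top})/2$ | cyclic |
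| Hessian term given weight $\theta>0$ | $(Q^{\rm s}+\theta Q^{{\rm s}\top})/(1+\theta)$ | cyclic |
| FOMAML averaged over a split and its reverse | $(Q^{\rm s}+Q^{{\rm s}\top})/2$ | cyclic |
| Train-train FOMAML or MAML | $\mathbf 1\mathbf 1^\top/F^2$ | cyclic |

If $\ell$ is applied to a task's margin averaged over several splits, we obtain further schemes. Among these, $F$-fold cross-validation is cyclic. First-order progressive validation, which validates each fold on its predecessors as in Blum et al. (1999), is acyclic.

We measure training by the soft error $\mathrm{Err}_{\rm train}=K^{-1}\sum_kg_k$. For fixed $\delta\in(0,1/4]$, let $T_\delta$ be the first time it is at most $\delta$. The test error $\mathrm{Err}_{\rm test}(W)$ is the probability that $yf(W,a,x)\le0$, where $a$ is adapted on one fold of a new task and $(x,y)$ is a fresh example of that task with a uniform label.

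## 4 Main Results

The initialization scale $\sigma_0$ and the inner step size enter only through
$$\beta=\gamma\sigma_0^2\sigma_\xi^2d/(2n^2),$$
the scale of one filter's contribution to the initial margin.

**Condition 4.1.** The entries of $W(0)$ are independent $\mathcal N(0,\sigma_0^2)$. Moreover, $\log^2d\le m\le L$, $\ 1\le R\le d^{1/4}$, $\ K\le d^{1/4}$, and $e^{-L}\le\beta\le1$.

**Theorem 4.2.** *Suppose Condition 4.1 holds and $Q$ is cyclic. With probability at least $1-C/L$:*

1. *The training error becomes small: $\min_{t\le T}\mathrm{Err}_{\rm train}(W(t))\le CL/T$ for all $T\le e^L$.*
2. *The test error satisfies*
$$\inf_{t\le e^L}\mathrm{Err}_{\rm test}(W(t))\ge\frac12-\frac{L^C}{R}.$$
*The same bound holds for every classifier that sees the test input only through $(W(t)^\top x^{(p)})_{p\le P}$, with any amount of adaptation data.*

**Theorem 4.3.** *Suppose Condition 4.1 holds, $Q$ is acyclic and $\beta\le d^{-2}$. There are constants $c,C>0$ such that, if $CR^2\le K\le d^c$, then with probability at least $1-2e^{-K}-d^{-c}$:*

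1. *The training error reaches $\delta$ at a time $T_\delta\le CL\sqrt d$.*
2. *The test error satisfies $\mathrm{Err}_{\rm test}(W(T_\delta))\le\exp(-cK/R^2)$.*

Neither the threshold nor the exponent loses a logarithmic factor, and both are optimal.

**Proposition 4.4.** *Let $\nu$ be uniform on a sphere centered at the origin, with $R\ge1$. Every algorithm given $K\ge0$ training tasks and one adaptation fold has expected test error at least*
$$(1-2/d)\,\Phi\big(-2\sqrt{(KF+1)n}/R-d^{-1/5}\big).$$

This is at least $c\exp(-CK/R^2)$, and it tends to $1/2$ when $K+1=o(R^2)$. Combining the two theorems gives the criterion.

**Corollary 4.5.** *Suppose Condition 4.1 holds with $\beta\le d^{-2}$. Let $R$ grow faster than every power of $\log d$, and let $K/R^2\to\infty$ with $K=d^{o(1)}$. For every fixed scheme $Q$,*
$$\mathrm{Err}_{\rm test}(W(T_\delta))\to0\ \text{ in probability}\quad\Longleftrightarrow\quad Q\text{ is acyclic}.$$

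To compare a given acyclic scheme with a given cyclic one, take $R$ to be a large enough power of $L$. The first then needs $\mathrm{polylog}(d)$ tasks, while the second has error at least $1/2-o(1)$ with $d^{1/4}$ tasks.

**Comparison with Zuo et al. (2023).** Their work compares two methods at particular polylogarithmic scalings, using several inner steps and a frozen second layer. Their noise level corresponds to $R=\widetilde\Theta(d^{-1/2})$, all their tasks share one labeling rule, and their test loss is measured without adaptation. Our model differs, so our theorems do not formally contain theirs. We work where $R\gg1$, so that a single task is uninformative, and we classify all schemes and identify the optimal ones. In our model their question about the Hessian term has a negative answer: restoring any fixed fraction of it removes the benefit of the split.

## 5 Overview of Proof Techniques

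After normalization, the Gram matrix of the training patches has three parts:

- the identity;
- a signal part of norm about $\rho=K/(R\sqrt d)\ll1$;
- a noise part of norm about $\rho R/\sqrt K$.

A gradient through fold $I$ acts through the identity on the features of that same fold. These features form the head for the successors of $I$. On a cycle this feedback grows at a constant rate, and each task is fitted with a random sign before the signal matters.

Without a cycle, the feedback through the identity is nilpotent. Exponential growth must then pass through the other two parts, where the signal wins once $K\gg R^2$.

The following lemmas make this precise. They are proved in Appendices C and D.

**Lemma 5.1.** *Under the assumptions and with the probability of Theorem 4.2, for all $t\le e^L$,*
$$\max_k\int_0^tg_k\le CL,\qquad |\langle w,\nu\rangle|\le\widetilde O(1/R)\,\sigma_\xi\|w\|_2\quad\text{for all }w\in\operatorname{span}W(t).$$

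**Lemma 5.2.** *Under the assumptions and with the probability of Theorem 4.3, we have $T_\delta\le CL\sqrt d$. At time $T_\delta$, every filter satisfies*
$$|\langle w_r,\nu\rangle|\ge c(\sqrt K/R)\,\sigma_\xi\|w_r\|_2>0.$$

*Proof of Theorem 4.2.* Part 1 follows by averaging the first bound of Lemma 5.1 over tasks and time. For part 2, let $\Pi$ project onto the span of the filters, and reveal $\nu$, $\chi$ and the position of the signal patch. The classifier must still distinguish $\mathcal N(\Pi\nu,\sigma_\xi^2\Pi)$ from $\mathcal N(-\Pi\nu,\sigma_\xi^2\Pi)$. Its error is at least $\Phi(-\|\Pi\nu\|_2/\sigma_\xi)\ge1/2-\widetilde O(1/R)$. ∎

*Proof of Theorem 4.3.* Part 1 is in Lemma 5.2. Put $z=W^\top\nu$, so that $\|z\|_2\ge c(\sqrt K/R)\sigma_\xi\|W\|_F$. By Gaussian concentration, all $(n+1)P$ fresh noise vectors satisfy $\|W^\top\xi\|_2\le\alpha^2\|z\|_2/(4P)$, except with probability $e^{-cK/R^2}$.

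On this event, for each of the $n+1$ examples, $\chi y\phi_W(x)$ is within $\alpha^2\|z\|_2/4$ of a vector obtained by multiplying the coordinates of $z$ by numbers in $[\alpha,1]$. Any two of these signed feature vectors have inner product at least $(\alpha^2-\alpha^2/2-\alpha^4/16)\|z\|_2^2>0$. The test margin is a positive multiple of a sum of $n$ such inner products. ∎

## 6 Conclusion and Future Work

In our model, acyclic splitting schemes are minimax optimal up to constants, while cyclic schemes memorize noise even with exponentially more tasks. The analysis covers one shared feature, isotropic noise, one inner step, a task-level loss and an unregularized outer flow. It does not cover weight decay, discrete outer steps or $\alpha=0$, and we do not claim that the exponent $1/4$ is sharp. Whether the criterion persists for several features and deeper networks remains open.

## A Preliminary Calculations

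Divide the filters by $\sigma_0$ and the patches by $\sigma_\xi\sqrt d$. Index the $N=KFnP$ training patches by $i$. Let $e_i=\chi y$ for the example containing patch $i$. Let $v_i=e_i$ if the patch carries the signal, and $v_i=0$ otherwise. With $\hat\nu=\nu/\|\nu\|_2$,
$$x_i=\mu v_i\hat\nu+\xi_i,\qquad \xi_i\sim\mathcal N(0,I/d),\qquad \mu^2=1/(R\sqrt d).$$
Let $X$ have rows $x_i$, put $\zeta_i=\langle\xi_i,\hat\nu\rangle$, and write
$$\Gamma=XX^\top=I+\mu^2vv^\top+E.$$

We often omit the filter index $r$. For a filter $w$, let $p=Xw$ and $A_{k,I}=\sum_{i\in(k,I)}e_i\sigma(p_i)$. Using $e_i$ in place of the label multiplies all features of task $k$ by its sign, which cancels in (3.1).

Define $u_k(t)=\int_0^tg_kQA_k\in\mathbb R^F$, and write $u_i=u_{k,I}$ for $i\in(k,I)$. The flow becomes
$$w=w^0+X^\top q,\qquad q(0)=0,\qquad \dot q_i=e_i\sigma'(p_i)\dot u_i,\qquad M_k=\beta\sum_rA_{k,r}^\top QA_{k,r}.\tag{A.1}$$

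The ratio $\langle w,\nu\rangle/(\sigma_\xi\|w\|_2)$ equals $\sqrt d\,\mu\langle w,\hat\nu\rangle/\|w\|_2$, where
$$\mu\langle w,\hat\nu\rangle=\mu\langle w^0,\hat\nu\rangle+\mu^2\langle v,q\rangle+\mu\langle\zeta,q\rangle.\tag{A.2}$$
Since $p\,\sigma'(p)=\sigma(p)$ and $M/(1+e^M)\le1$,
$$\frac d{dt}\|W\|_F^2=\frac2\beta\sum_kg_kM_k\le\frac{2K}\beta.\tag{A.3}$$

Finally, put $\sigma_2=\sigma\circ\sigma$ and $\kappa=nP(1+\alpha^2)/2$. Folds are balanced, so for every real $u$,
$$\sum_{i\in(k,I)}e_i\sigma_2(e_iu)=\kappa u.\tag{A.4}$$

## B Preliminary Lemmas

The first lemma removes the discontinuity of $\sigma'$ from the leading term.

**Lemma B.1.** *For every solution, $q=p-p^0-(\Gamma-I)q$, and*
$$p_i=\sigma\big(\sigma^{-1}(p_i^0)+e_iu_i+\mathrm{err}_i\big),\qquad |\mathrm{err}_i(t)|\le\frac1\alpha\int_0^t\big|((\Gamma-I)\dot q)_i\big|.$$

*Proof.* We have $p=p^0+\Gamma q$. The derivative of $\sigma^{-1}(p_i)$ is $\dot p_i/\sigma'(p_i)$ almost everywhere, since both expressions vanish almost everywhere on $\{p_i=0\}$. Substitute (A.1) and integrate. ∎

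We use the following fact (Vershynin, 2018, Theorem 4.6.1).

**(SV)** If an $N_1\times N_2$ matrix has independent centered entries with unit variance and bounded sub-Gaussian norm, its $N_2$ singular values lie in $\sqrt{N_1}\pm C(\sqrt{N_2}+t)$ with probability at least $1-2e^{-t^2}$.

The vectors $G_r=\Gamma^{-1/2}p_r^0$ are independent standard Gaussians, independent of the data.

**Lemma B.2.** *Under Condition 4.1, the following hold with probability at least $1-1/d$.*

1. *The entries of $\Gamma-I$ and $\zeta$ are $O(\sqrt{L/d})$. In particular, $\|\Gamma-I\|_{\rm op}\le CK\sqrt{L/d}\le1/2$.*
2. *For all $r$, the quantities $\|G_r\|_\infty$, $\|p_r^0\|_\infty$ and $|\langle w_r^0,\hat\nu\rangle|$ are at most $\sqrt L$, and $\|p_r^0-G_r\|_\infty\le CKL/\sqrt d$.*
3. *For every unit $a\in\mathbb R^m$, the vector $W^0a$ has norm at most $2\sqrt d$ and distance at least $\sqrt d/2$ from the span of the patches.*

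*Except with additional probability $2e^{-K}$, we also have $\|E\|_{\rm op}\le C\sqrt{K/d}$.*

*Proof.* Items 1 and 2 follow from Gaussian and Bernstein tails and a union bound, using $\mu^2\le d^{-1/2}$ and $L\ge\log^2d$. For the last bound in item 2, note that given the data, each entry of $(\Gamma^{1/2}-I)G_r$ is Gaussian with standard deviation at most $\|\Gamma-I\|_{\rm op}$.

Item 3 is (SV) applied to $W^0$ and to its projection off the patches.

If $\Xi$ has rows $\xi_i$, then $E=\Xi\Xi^\top-I+\mu(v\zeta^\top+\zeta v^\top)$. By (SV) with $t=\sqrt K$, we have $\|\Xi\Xi^\top-I\|_{\rm op}\le C\sqrt{K/d}$. The remaining term has norm at most $C\mu K\sqrt{L/d}\le\sqrt{K/d}$. ∎

All deterministic estimates below are made on the event of items 1–3. Appendix D also uses the bound on $E$.

## C Cyclic Schemes

A cyclic nonnegative matrix has positive spectral radius. Let $\lambda>0$ be the spectral radius of $\kappa Q$, and let $h\ge0$ be a left Perron vector with $\|h\|_1=1$. Then
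$$\|e^{\kappa Q\tau}\|\le C(1+\tau)^Fe^{\lambda\tau}.$$

Define $\tau^\circ\ge0$ by $\beta e^{2\lambda\tau^\circ}=1$, and $\tau^+\le CL$ by $\beta e^{2\lambda\tau^+}=L^4$. Put
$$\tau_k(t)=\int_0^tg_k,\qquad H(t)=e^{\lambda\min(t/2,\tau^\circ)},\qquad \eta=(K/\sqrt d)^{1/2}\le\min(K^{-1/2},d^{-1/8}).$$
We call $\tau_k$ the clock of task $k$.

### C.1 Comparison with independent tasks

For each task and filter, let $z_i=\sigma^{-1}(G_i)$ and define
$$\bar A(u)_I=\sum_{i\in(k,I)}e_i\sigma_2(z_i+e_iu_I)=\kappa u_I+\mathrm{rem}(u)_I.$$
By (A.4), $|\mathrm{rem}(u)_I|\le C\max_i|z_i|$. The function $\bar A(u)_I$ is $2\kappa$-Lipschitz in $u_I$.

The *reference trajectory* is the solution of $\bar u'(\tau)=Q\bar A(\bar u)$ with $\bar u(0)=0$. Its margin satisfies
$$\bar M_k(\tau):=\beta\sum_r\bar A^\top Q\bar A=\beta\Psi_k'(\tau),\qquad \Psi_k=\frac12\sum_r\sum_{i\in k}\sigma(z_i+e_i\bar u_i)^2.\tag{C.1}$$
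Given the data, reference trajectories of different tasks are independent. Pairing the equation with $h$ gives
$$\langle h,\bar u(\tau)\rangle=\frac\lambda\kappa\int_0^\tau e^{\lambda(\tau-\tau')}\langle h,\mathrm{rem}(\bar u(\tau'))\rangle\,d\tau'.\tag{C.2}$$

Call a filter *good* for task $k$ if $e_iz_i\ge1$ for all patches of that task. This has probability at least $c$. Since $m\ge\log^2d$, every task has a good filter with probability at least $1-1/d$, and we assume this below.

For a good filter, $\bar u\ge0$ and $\mathrm{rem}(\bar u)=\bar A(0)\ge\kappa\mathbf 1$. Thus $\langle h,\bar u\rangle\ge e^{\lambda\tau}-1$, and
$$\Psi_k(\tau)\ge ce^{2\lambda\tau},\qquad \Psi_k(0)\le CL^2.\tag{C.3}$$

Set $\Delta(t)=KL/\sqrt d+\sqrt{L/d}\,\max_r\int_0^t\|\dot q_r\|_1$. Lemmas B.1 and B.2 give, entrywise,
$$A_k=\bar A(u_k)+O(\Delta),\qquad q_i=\sigma(z_i+e_iu_i)-\sigma(z_i)+O(\Delta).\tag{C.4}$$

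**Lemma C.1.** *For all $t\le e^L$, all tasks and all filters,*
$$\tau_k<\tau^+,\qquad e^{\lambda\tau_k}=\widetilde\Theta(H),\qquad \Delta=\widetilde O(\eta^2H),$$
$$\|u_k-\bar u_k(\tau_k)\|_2=\widetilde O(\eta H),\qquad |M_k-\bar M_k(\tau_k)|=\widetilde O(\eta).$$

*Proof.* Work on the maximal initial interval within $[0,e^L]$ on which $\tau_k\le\tau^+$ and $\Delta\le\epsilon e^{\lambda\tau_k}$ for all $k$, where $\epsilon=d^{-1/8}$.

*Step 1: stability.* In its own clock, task $k$ satisfies
$$u'=Q\big(\kappa u+\mathrm{rem}(u)+O(\epsilon e^{\lambda\tau})\big).$$
Variation of constants shows that $u$, $\bar u$ and $A_k$ are $\widetilde O(e^{\lambda\tau})$.

Entrywise, $|u-\bar u|\le\int Q\big(2\kappa|u-\bar u|+C\epsilon e^{\lambda\tau}\mathbf 1\big)$. Since $Q\ge0$, comparison with the corresponding linear equation gives $|u-\bar u|=\widetilde O(\epsilon e^{2\lambda\tau})$. The remainder is both bounded and Lipschitz, so
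$$|\mathrm{rem}(u)-\mathrm{rem}(\bar u)|=\widetilde O\big(\min(1,\epsilon e^{2\lambda\tau})\big)=\widetilde O(\sqrt\epsilon\,e^{\lambda\tau}).$$
A second use of variation of constants, together with $\beta e^{2\lambda\tau}\le L^4$, yields
$$\|u-\bar u\|_2=\widetilde O(\sqrt\epsilon\,e^{\lambda\tau}),\qquad |M_k-\bar M_k|=\widetilde O(\sqrt\epsilon)\le1.\tag{C.5}$$

*Step 2: no clock reaches $\tau^+$.* We have $t=\int_0^{\tau_k(t)}(1+e^{M_k})\,d\tau$. If $\tau_k(t)=\tau^+$, then Jensen's inequality, (C.1), (C.3) and (C.5) give
$$t\ge\tau^+\exp\Big(\frac{\beta(\Psi_k(\tau^+)-\Psi_k(0))}{\tau^+}-1\Big)\ge e^{cL^3}.$$
This contradicts $t\le e^L$.

*Step 3: the clocks agree.* Step 1 gives $|M_k|=\widetilde O(\beta e^{2\lambda\tau_k})$. Hence $|M_k|\le1/L$ as long as $\tau_k\le\tau^\circ-C\log L$, and during that period $t=2\tau_k+O(1)$. Afterwards $\tau_k$ lies between $\tau^\circ-C\log L$ and $\tau^+$. In all cases $|\tau_k-\min(t/2,\tau^\circ)|\le C\log L$, so $e^{\lambda\tau_k}=\widetilde\Theta(H)$.

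*Step 4: closing the argument.* Steps 1 and 3 give $\int_0^t\|\dot q_r\|_1=\widetilde O(KH)$. Therefore $\Delta=\widetilde O(\eta^2e^{\lambda\tau_k})$, where $\eta^2\le d^{-1/4}$. Both defining inequalities are strict, so the interval is all of $[0,e^L]$. Repeating Step 1 with $\epsilon=\widetilde O(\eta^2)$ completes the proof. ∎

### C.2 Cancellation of the signal

**Lemma C.2.** *With probability at least $1-C/L$, we have $|\langle v,q_r(t)\rangle|=\widetilde O(\sqrt K\,H(t))$ for all $r$ and all $t\le e^L$.*

*Proof.* Expectations in this proof concern only the reference trajectories. They are taken over the unconditioned Gaussians $G$.

*Step 1: replacing the clocks.* Define
$$\bar t_k(\tau)=\int_0^\tau(1+e^{\bar M_k}),\qquad \bar\tau_k(t)=\int_0^{\tau^+}\mathbf 1\{\bar t_k(\tau)\le t\}\,d\tau.$$
Let $\eta'=\widetilde O(\eta)$ be the deterministic bound on $|M_k-\bar M_k|$ from Lemma C.1. Then
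$$\bar\tau_k(te^{-\eta'})\le\tau_k(t)\le\bar\tau_k(te^{\eta'}).$$
Let $J_k(t)$ be the difference between these upper and lower bounds. We claim that $\mathbb EJ_k(t)=\widetilde O(\eta)$, uniformly in $t$.

For $t\le5\tau^+$, this holds because $\bar\tau_k$ is 1-Lipschitz. For $t>5\tau^+$, multiply the Gaussians of task $k$ by $\sqrt{1+x}$ with $x=6\eta'$, and mark the resulting objects by $\sharp$. By homogeneity, $\bar M_k^\sharp=(1+x)\bar M_k$. The inequality $e^{(1+x)M}\ge e^M+x(e^M-1)$ gives
$$\bar t_k^\sharp(\tau)\ge(1+x)\bar t_k(\tau)-2x\tau^+\qquad(\tau\le\tau^+).$$
If $\bar t_k(\tau)>te^{-\eta'}\ge4\tau^+$, the right side is at least $(1+x/2)\bar t_k(\tau)>te^{\eta'}$. Thus $\bar\tau_k^\sharp(te^{\eta'})\le\bar\tau_k(te^{-\eta'})$. The scaled and unscaled Gaussian laws are within $Cx\sqrt m$ in total variation. Hence $\mathbb EJ_k(t)\le C\tau^+x\sqrt m$, which proves the claim.

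For each $\tau$, the variables $\bar t_k(\tau)$ are i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function has expected uniform error at most $C/\sqrt K$. Integrating over $\tau\le\tau^+$,
$$\mathbb E\sup_t\sum_kJ_k(t)=\widetilde O(K\eta+\sqrt K)=\widetilde O(\sqrt K).\tag{C.6}$$

*Step 2: symmetry.* For each filter, let
$$O_k(\tau)=\sum_{i\in k}v_i\big(\sigma(z_i+e_i\bar u_i(\tau))-\sigma(z_i)\big).$$
Within each fold of task $k$, pair the patches having $e_i=1$ with those having $e_i=-1$, matching signal patches to signal patches. Exchange the Gaussians of paired patches, for all filters at once.

This operation preserves the Gaussian law and replaces $\bar A(u)$ by $-\bar A(-u)$. It therefore reverses the signs of $\bar u_k$ and $O_k$, and leaves $\bar M_k$ and $\bar t_k$ unchanged.

Condition on the orbits of these exchanges and order the tasks by $\bar t_k(\tau)$. The sums $\sum_kO_k'(\tau)\mathbf 1\{\bar t_k(\tau)\le t\}$ are then partial sums of a Rademacher series. Also $|O_k'(\tau)|\le\widetilde O(e^{\lambda\tau})\max_{i\in k}|z_i|$. Doob's inequality gives
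$$\mathbb E\int_0^{\tau^+}e^{-\lambda\tau}\sup_t\Big|\sum_kO_k'(\tau)\mathbf 1\{\bar t_k(\tau)\le t\}\Big|\,d\tau=\widetilde O(\sqrt K).\tag{C.7}$$

*Step 3: conclusion.* By Markov's inequality and $m\le L$, the random variables in (C.6) and (C.7) are $\widetilde O(\sqrt K)$ for all filters, with probability at least $1-C/L$. Lemma C.1 and (C.4) give
$$\langle v,q(t)\rangle=\sum_kO_k\big(\bar\tau_k(te^{-\eta'})\big)+\widetilde O\Big(H(t)\big(K\eta+\textstyle\sum_kJ_k(t)\big)\Big).$$
The first sum equals $\int_0^{\tau^+}\sum_kO_k'(\tau)\mathbf 1\{\bar t_k(\tau)\le te^{-\eta'}\}\,d\tau$. Its integrand vanishes unless $\tau\le\max_k\tau_k(t)$, where $e^{\lambda\tau}=\widetilde O(H(t))$. Both terms are therefore $\widetilde O(\sqrt K H(t))$. ∎

### C.3 Proof of Lemma 5.1

The bound on $\int g_k$ is part of Lemma C.1. Fix a unit vector $a\in\mathbb R^m$, and put $w=W(t)a$ and $q=\sum_ra_rq_r$. Item 3 of Lemma B.2 gives $\|w\|_2\ge\sqrt d/2$ and $\|X^\top q\|_2\le\|w\|_2+2\sqrt d\le5\|w\|_2$. Hence
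$$\|w\|_2\ge\max\big(\sqrt d/2,\ \|q\|_2/10\big).\tag{C.8}$$

We claim that $|\langle v,q\rangle|=\widetilde O(\|w\|_2)$. Let $B$ be a large constant. If $K\le L^2$, the claim follows from Cauchy–Schwarz and (C.8). If $H(t)\le L^B$, it follows from Lemma C.2 and (C.8). Suppose now that $K>L^2$ and $H(t)>L^B$.

Define
$$Y_{k,r}=\frac\lambda\kappa\int_0^\infty e^{-\lambda\tau}\langle h,\mathrm{rem}(\bar u_{k,r}(\tau))\rangle\,d\tau.$$
These variables are i.i.d., and they are symmetric by the exchange used above. They are sub-Gaussian because $|Y_{k,r}|\le C\max_{i\in k}|z_i|$. They are at least $1$ for good filters, so their variance is at least $c$. By (SV), the $K\times m$ matrix $Y$ has smallest singular value at least $c\sqrt K$, except with probability $2e^{-L}$.

By (C.2), $\langle h,\bar u_{k,r}(\tau)\rangle=e^{\lambda\tau}Y_{k,r}+O(\sqrt L)$. Together with (C.4) and Lemma C.1, this gives
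$$\sum_Ih_I\sum_{i\in(k,I)}e_iq_{i,r}=\frac{nP(1+\alpha)}2\,e^{\lambda\tau_k}\big(Y_{k,r}+\widetilde O(\eta+1/H)\big).$$
For $B$ large, the perturbation of $Y$ has operator norm $o(\sqrt K)$. Sum against $a_r$ and apply Cauchy–Schwarz within each task to obtain $\|q\|_2=\widetilde\Omega(\sqrt K H)$. Lemma C.2 and (C.8) now prove the claim.

Finally, (A.2), Lemma B.2 and (C.8) give
$$\frac{\sqrt d\,\mu|\langle w,\hat\nu\rangle|}{\|w\|_2}=\widetilde O\big(\mu+\mu^2\sqrt d+\mu\sqrt K\big)=\widetilde O(1/R),$$
because $\mu^2\sqrt d=1/R$ and $KR\le\sqrt d$. ∎

## D Acyclic Schemes

Let $j(I)$ be the *depth* of fold $I$, the length of a longest path ending at $I$, and let $D=\max_Ij(I)\ge1$. Folds of depth zero are *sources*. On them, $u$ and $q$ vanish. Set
$$\rho=\mu^2K,\qquad \omega=\rho^{1/D},\qquad \varepsilon=R/\sqrt K.$$
Then $d^{-1/2}\le\rho\le\omega\le d^{-1/(4F)}$. Also $\|E\|_{\rm op}\le C\varepsilon\rho$ and $\|\Gamma-I\|_{\rm op}\le C\rho$.

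We assume $\varepsilon\le\varepsilon_0$, where the small constant $\varepsilon_0$ is chosen last. Constants do not depend on $\varepsilon_0$ unless indicated.

In this appendix $\|\cdot\|=K^{-1/2}\|\cdot\|_2$, and primes denote derivatives in $s=\omega t/2$. The letters $x,y,h,B$ are reused. For one filter, define
$$U_{k,I}=\omega^{j(I)}u_{k,I}\quad(j(I)\ge1),\qquad V(s)=\int_0^s\|U'\|.$$

### D.1 The reduced system

Let $\mathcal N$ act within each task, on folds of positive depth, by $\mathcal N_{IJ}=\kappa Q_{IJ}\mathbf 1\{j(I)=j(J)+1\}$. For $i\in(k,I)$, let $\Lambda(U)_i=\mathbf 1\{j(I)=D\}\,\sigma(e_iU_{k,I})$. Define
$$b(U)=\frac{\langle v,\Lambda(U)\rangle}K=\frac{n(1+\alpha)}{2K}\sum_k\sum_{j(I)=D}U_{k,I},$$
$$B(p)_{k,I}=\mathbf 1\{j(I)=1\}\sum_JQ_{IJ}\sum_{i\in(k,J)}e_i\sigma(p_i),$$
$$\pi(U)=p^0+\rho^{-1}E\Lambda(U),\qquad \mathcal F(U)=\mathcal NU+B\big(\pi(U)+b(U)v\big).$$

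**Lemma D.1.** *With errors measured in $\|\cdot\|$,*
$$U'=\big(2g_k\mathcal F(U)_k\big)_k+O(\omega(L+V)),\qquad \rho q=\Lambda(U)+O(\omega(L+V)).$$

*Proof.* We have $\int\|\dot q\|\,dt\le CV/\rho$ and $\|p^0\|\le L$. By Lemma B.1, both $p$ and $q$ equal $(\sigma(e_iu_i))_i+O(L+V)$. Multiplying by $\rho=\omega^D$ proves the second assertion, and (A.4) gives $A=\kappa u+O(L+V)$.

By definition,
$$U'_{k,I}=2g_k\sum_JQ_{IJ}\,\omega^{j(I)-1}A_{k,J}.$$
If $j(I)\ge2$, substitute $A=\kappa u+O(L+V)$. Predecessors of depth $j(I)-1$ give $\mathcal NU$, and everything else is $O(\omega(L+V))$. If $j(I)=1$, all predecessors are sources. On their patches $q_i=0$, so
$$p=p^0+\rho^{-1}(\Gamma-I)(\rho q)=\pi(U)+b(U)v+O(\omega(L+V)).\qquad∎$$

Put $\bar B=B(v)\ge0$, which is the same in every task. Balance gives $B(yv)=y\bar B$ for all real $y$. The map $\mathcal F$ is $C$-Lipschitz, and
$$\mathcal F(U)=\mathcal TU+O(L+\varepsilon\|U\|),\qquad \mathcal TU:=\mathcal NU+b(U)\bar B.\tag{D.1}$$

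We have $b(\mathcal N^j\bar B)=0$ for $j\ne D-1$. A longest path shows that $\lambda_0^D:=b(\mathcal N^{D-1}\bar B)$ is positive, and we take $\lambda_0>0$. It follows that $b\circ\mathcal T^D=\lambda_0^Db$.

On vectors with zero mean over tasks, $\mathcal T=\mathcal N$ is nilpotent. On vectors that are constant over tasks, $\mathcal T$ is a fixed matrix. By the matrix determinant lemma, its nonzero eigenvalues are simple and equal $\lambda_0$ times the $D$-th roots of unity. Thus
$$U=\psi(U)U^\star+U^{\rm osc}+U^{\rm nil},$$
where the three components correspond to $\lambda_0$, the other nonzero eigenvalues, and zero. The projections are bounded independently of $K$. We use three properties.

- $U^\star=(\lambda_0-\mathcal N)^{-1}\bar B\ge0$, and $b(U^\star)=1$.
- $\psi$ is a positive multiple of $b\circ(\lambda_0-\mathcal N)^{-1}$. It has nonnegative coefficients, and $\psi\ge cb$ on nonnegative vectors.
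- $b(U^{\rm nil})=0$, whereas $b$ is nonzero on each eigenvector with nonzero eigenvalue.

The next lemma shows that a nearly nonnegative state keeps growing. We write $x_+$ and $x_-$ for the positive and negative parts of $x$.

**Lemma D.2.** *Fix $\delta'>0$ and $C_1\ge1$. Let $h\ge0$, $y=h+b(x)$, $y_0=y(0)>0$ and $V_x(s)=\int_0^s\|x'\|$. Suppose that on $[0,S]$,*
$$x_k'=\tilde g_k(\mathcal Nx_k+y\tilde B_k)+f_k,$$
*with measurable coefficients satisfying $\alpha\bar B\le\tilde B\le2\bar B$, $\ 0\le\tilde g_k\le2$ and $K^{-1}\sum_k\tilde g_k\ge\delta'$. Suppose also that*
$$\|x(0)\|\le C_1y_0,\qquad \|x(0)_-\|\le\epsilon y_0,\qquad \|f\|\le\epsilon(y_0+V_x).$$
*If $\epsilon$ is below a small constant, then for $0\le s'\le s\le S$,*
$$y(s)\ge ce^{c(s-s')}y(s')>0,\qquad \|x\|+V_x\le Cy,\qquad \|x_-\|\le C\epsilon y.$$
*The constants may depend on $\delta'$ and $C_1$, but not on $S$ or $K$.*

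*Proof.* Let $\theta_k(s,s')=\int_{s'}^s\tilde g_k$, and define
$$\hat x_k(s)=e^{\theta_k(s,0)\mathcal N}x_k(0)_++\int_0^se^{\theta_k(s,s')\mathcal N}(\tilde g_k\tilde B_ky)(s')\,ds',\qquad \hat y=h+b(\hat x).$$
Since $\mathcal N^D=0$, variation of constants gives
$$\|x-\hat x\|\le C\epsilon\Big((1+s)^Dy_0+\int_0^s(1+s-s')^D(y_0+V_x(s'))\,ds'\Big).\tag{D.2}$$

Work on the maximal initial interval on which $|y-\hat y|\le\hat y/2$. There $y\ge0$, so $\hat x$ is nonnegative and nondecreasing, and $\hat y\ge y_0$ is nondecreasing.

We have $b(e^{\theta\mathcal N}\bar B)=\lambda_0^D\theta^{D-1}/(D-1)!$. Hence, by Jensen's inequality,
$$\hat y(s+\bar s)\ge\frac\alpha2\hat y(s)\,\frac{\lambda_0^D}{D!}\,\frac1K\sum_k\theta_k(s+\bar s,s)^D\ge\frac{\alpha(\lambda_0\delta'\bar s)^D}{2\,D!}\hat y(s).$$
So $\hat y$ doubles over a constant time $\bar s$, which proves the growth estimate on this interval. Consequently $(1+s)^{D+1}y_0$ and $\int_0^s(1+s-s')^Dy(s')\,ds'$ are at most $Cy(s)$, and $\|\hat x\|\le Cy$.

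Let $\Theta$ be the supremum of $V_x/y$ on the interval, which is finite. By (D.2), $\|x-\hat x\|\le C\epsilon(1+\Theta)y$. The equation then gives $\|x'\|\le C(1+\epsilon\Theta)y$, and integration gives $\Theta\le C(1+\epsilon\Theta)$. For small $\epsilon$ we conclude that $\Theta\le C$ and $\|x-\hat x\|\le C\epsilon y$. The defining inequality is therefore strict, the interval is $[0,S]$, and all assertions follow. ∎

### D.2 Phase I: leaving the initialization

Let $s_1=c_1\log d$ and $s_2=2s_1$, where $c_1$ is a small constant.

**Lemma D.3.** *There is $c_2>0$ such that, if $K\le d^{c_2}$, the following holds except with additional probability $d^{-c}$. On $[0,s_2]$ the training error exceeds $1/4$. For every filter there is a scalar $\psi_2$ with $|\psi_2|\ge Ld^{c_2}$ such that*
$$U(s_2)=\psi_2\big(U^\star+O(\varepsilon_0)\big).$$

*Proof. Step 1: passing to the reduced system.* Lemma D.1 and Gronwall's inequality give $L+V\le CLe^{Cs}$ for every filter. Since $\|A\|\le C(L+V)/\rho$ and $\beta\le d^{-2}$,
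$$|2g_k-1|\le|M_k|\le C\beta mK\rho^{-2}L^2e^{Cs}\le CL^3e^{Cs}d^{-3/4}.$$
Another application of Gronwall's inequality shows that $U$ is within $CL^4e^{Cs}d^{-1/(4F)}$ of the solution of
$$U'=\mathcal F(U),\qquad U(0)=0.\tag{D.3}$$
Choose $c_1$ so that this distance, $\omega V$ and $\max_k|M_k|$ are all $o(1)$ on $[0,s_2]$. It remains to prove the assertion about $U(s_2)$ for (D.3).

*Step 2: two solutions separate.* Let $U$ and $\tilde U$ solve (D.3) with initial preactivations $p^0$ and $p^0+hv$, where $h>0$. Put $x=\tilde U-U$ and $y=h+b(x)$. Define the secant slope $\tilde B$ by
$$B\big(\pi(U)+(b(U)+y)v\big)-B\big(\pi(U)+b(U)v\big)=y\tilde B,$$
with $\tilde B=\bar B$ if $y=0$. Then $\alpha\bar B\le\tilde B\le2\bar B$, and
$$x'=\mathcal Nx+y\tilde B+O(\varepsilon\|x\|).$$
Lemma D.2 applies with $\tilde g_k=1$. After a constant time we have $h\le y/2$. Since $\|x_-\|\le C\varepsilon_0y$, the properties of $\psi$ then give
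$$ch\le cy\le\psi(x),\qquad \|x\|\le C\psi(x),\qquad \psi(x)'\ge cy\ge\vartheta\,\psi(x),\tag{D.4}$$
for a constant $\vartheta>0$.

Let $\mathrm{fr}(s)$ be the fraction of tasks with $\tilde B_k\ne\bar B_k$. Since $\psi\circ\mathcal T=\lambda_0\psi$, we also have
$$\psi(x)'\ge\big(\lambda_0-C\varepsilon_0-C\,\mathrm{fr}(s)\big)\psi(x).\tag{D.5}$$
If $y\le|b(U)|/2$, then $\tilde B_k=\bar B_k$ whenever $\max_{i\in k}|\pi(U)_i|<|b(U)|/2$. In that case Chebyshev's inequality gives
$$\mathrm{fr}(s)\le C\|\pi(U)\|^2/b(U)^2.\tag{D.6}$$

*Step 3: few initializations stall.* Choose $\lambda_1\in(0,\lambda_0)$ larger than the real part of every eigenvalue other than $\lambda_0$. Decrease $\vartheta$ so that $\vartheta\le\lambda_1$. Equip the oscillating and nilpotent subspaces with the equivalent norms
$$|U^{\rm osc}|_*=\sup_{s\ge0}e^{-\lambda_1s}\|e^{s\mathcal T}U^{\rm osc}\|,\qquad |U^{\rm nil}|_*=\sup_{s\ge0}e^{-\vartheta s/2}\|e^{s\mathcal T}U^{\rm nil}\|.$$
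Under the linear flow these grow at rates at most $\lambda_1$ and $\vartheta/2$, respectively. Put
$$Z(s)=\max\big\{|U^{\rm osc}|_*,\ |U^{\rm nil}|_*,\ Le^{\vartheta s/2}\big\}.$$
Choose a constant $s_0=s_0(\varepsilon_0)$ after which (D.4) holds and $L\le\varepsilon_0Z$. Call $p^0$ *stalled* if $\|p^0\|\le L$ and $|\psi(U)|\le\sqrt{\varepsilon_0}\,Z$ throughout $[s_0,s_1]$. On that interval, a stalled solution satisfies
$$\|U\|\le CZ,\qquad |Z'|\le CZ,\qquad \|\pi(U)\|+\|U'-\mathcal TU\|\le C\varepsilon_0Z.$$

Suppose both $p^0$ and $p^0+hv$ are stalled. By (D.4), $\psi(x)\le\sqrt{\varepsilon_0}(2Z+C\psi(x))$, so
$$\psi(x)\le3\sqrt{\varepsilon_0}\,Z\quad\text{on }[s_0,s_1].\tag{D.7}$$
We show that $\log(\psi(x)/Z)$ increases by at least a positive constant on every unit subinterval.

First suppose that $|U^{\rm osc}|_*<Z$ throughout the subinterval. Then $(\log Z)'\le\vartheta/2+C\varepsilon_0$, and (D.4) suffices.

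Otherwise $|U^{\rm osc}|_*=Z$ at some time $s_*$ in the subinterval. We still have $(\log Z)'\le\lambda_1+C\varepsilon_0$. Since $b$ vanishes on the nilpotent subspace,
$$b(U(s))=b\big(e^{(s-s_*)\mathcal T}U^{\rm osc}(s_*)\big)+O(\sqrt{\varepsilon_0}\,Z).$$
After division by $Z(s_*)$, the first term belongs to a fixed compact family of nonzero analytic functions of $s-s_*\in[-1,1]$. Therefore $|b(U)|\ge\varepsilon_0^{1/4}Z$ outside a set of times whose measure tends to zero, uniformly, as $\varepsilon_0\to0$.

Outside that set, (D.4) and (D.7) give $y\le|b(U)|/2$, and (D.6) gives $\mathrm{fr}(s)\le C\varepsilon_0^{3/2}$. On that set, $\psi(x)$ is nondecreasing. By (D.5), $\log\psi(x)$ increases by at least $(\lambda_0+\lambda_1)/2$ when $\varepsilon_0$ is small. This proves the claimed increase.

At time $s_0$ we have $\psi(x)/Z\ge c(\varepsilon_0)h/L$. Comparison with (D.7) at time $s_1$ gives
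$$h\le C(\varepsilon_0)Le^{-cs_1}\le d^{-c_3}$$
for some $c_3>0$. So on every line in direction $v$, the stalled points have parameters in an interval of length at most $d^{-c_3}$.

Given the data, $p^0\sim\mathcal N(0,\Gamma)$. It is the sum of a Gaussian multiple of $v$, whose coefficient has variance $1/(v^\top\Gamma^{-1}v)\ge c/K$, and an independent vector. The probability that some filter stalls is thus at most $Cm\sqrt K\,d^{-c_3}$. This is at most $d^{-c}$ when $K\le d^{c_3}$.

*Step 4: the other initializations align.* If $p^0$ is not stalled, then $\varrho=Z/|\psi(U)|$ is below $\varepsilon_0^{-1/2}$ at some time in $[s_0,s_1]$. By (D.1),
$$\varrho'\le-(\lambda_0-\lambda_1)\varrho+C\varepsilon_0(1+\varrho)^2.$$
For $\varrho\le\varepsilon_0^{-1/2}$, the right side is at most $-c\varrho+C\varepsilon_0$. Hence $\varrho(s_2)\le C\varepsilon_0\le1$ and $|\psi(U(s_2))|\ge Z(s_2)\ge Le^{\vartheta s_1}$. Take $c_2=\min(c_3,\vartheta c_1)$. ∎

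### D.3 Phase II: proof of Lemma 5.2

From time $s_2$ until the training error reaches $\delta$, Lemma D.1 and (D.1) give
$$U_k'=2g_k\big(\mathcal NU_k+b(U)\bar B_k\big)+f_k,\qquad \|f\|\le C(L+\varepsilon\|U\|+\omega V).$$
Apply Lemma D.2 to $x=\operatorname{sign}(\psi_2)\,U(s_2+\cdot)$, with $h=0$, $\tilde g_k=2g_k$ and $\delta'=2\delta$. By Lemma D.3 and $\omega V(s_2)\le1$, its hypotheses hold with $\epsilon=C\varepsilon_0$. We now fix $\varepsilon_0$ small enough for this and all earlier uses.

Writing $b=b(U(s))$, we obtain
$$|b|\ge cLd^{c_2}e^{c(s-s_2)},\qquad \|U\|\le C|b|,\qquad \omega(L+V)=o(|b|).$$
The second assertion of Lemma D.1 now gives
$$\mu^2\langle v,q\rangle=(1+o(1))b,\qquad \|q\|_2\le C\sqrt K\,|b|/\rho=C\varepsilon\sqrt d\,|b|.$$
The other terms of (A.2) are at most $\mu\sqrt L+C\mu R\sqrt L\,|b|=o(|b|)$. Therefore $\mu\langle w,\hat\nu\rangle=(1+o(1))b$.

Since $K\le d^{c_2}$ and $R\ge1$, we have $\varepsilon|b|\ge1$. Hence $\|w\|_2\le2\sqrt d+2\|q\|_2\le C\varepsilon\sqrt d\,|b|$, and throughout this phase
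$$\frac{\sqrt d\,\mu|\langle w,\hat\nu\rangle|}{\|w\|_2}\ge\frac c\varepsilon=\frac{c\sqrt K}R.$$

Finally, $\|w\|_2\ge|b|/(2\mu)\ge e^{c(s-s_2)}$, while (A.3) gives $\|w\|_2^2\le4md+4Ks/(\omega\beta)$. Since $\beta\ge e^{-L}$, the phase must end by $s=CL$. Thus $T_\delta\le CL/\omega\le CL\sqrt d$. ∎

## E Proof of Proposition 4.4

We return to the original units. Reveal all task signs and signal positions, which can only lower the Bayes error. There are $N_0=(KF+1)n$ labeled examples. The average of their signed signal patches,
$$\bar x=\nu+\sigma_\xi Z/\sqrt{N_0},\qquad Z\sim\mathcal N(0,I_d),$$
is sufficient for $\nu$.

Let $x$ be the signal patch of the test example, multiplied by its task sign. The likelihood of label $y$ is proportional to $\mathbb E_\nu\exp(\langle\nu,N_0\bar x+yx\rangle/\sigma_\xi^2)$, which increases with $\|N_0\bar x+yx\|_2$. The Bayes rule is therefore $\operatorname{sign}\langle\bar x,x\rangle$, and its error is
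$$\mathbb E\,\Phi\big(-\langle\bar x,\nu\rangle/(\sigma_\xi\|\bar x\|_2)\big).$$
With probability at least $1-2/d$,
$$\|\bar x\|_2\ge\tfrac12\sigma_\xi\sqrt{d/N_0},\qquad \langle\bar x,\nu\rangle\le\|\nu\|_2^2+\sigma_\xi\|\nu\|_2\sqrt{2\log d/N_0}.$$
On this event, $\langle\bar x,\nu\rangle/(\sigma_\xi\|\bar x\|_2)\le2\sqrt{N_0}/R+2\mu\sqrt{2\log d}$. Since $\mu\le d^{-1/4}$, the proposition follows. ∎
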